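# Asymptotically tight convex approximations for Gaussian mixture chance constraints on convex bodies

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic programming; Chance constraint; Gaussian mixture; Convex approximation; AC optimal power flow

## Abstract

Chance-constrained AC optimal power flow requires the complex flow on each line to lie in a disc with high probability. The usual conic treatment of this requirement can reject decisions whose risk is almost as small as the square of the permitted level. We study the general constraint $\mathbb P(A\xi+b\notin K)\le\epsilon$, where $K$ is a fixed convex body, $\xi$ is a finite Gaussian mixture with positive definite covariances, and both $A$ and $b$ are decisions. We determine exactly when it has safe convex approximations that give up a vanishing fraction of the risk budget as $\epsilon\to0$. The criterion is a four-term inequality for the slacks of $K$, which holds for discs, $\ell_r$ balls with $1<r<\infty$, and smooth positively curved bodies. When it holds, every Karush–Kuhn–Tucker point of an otherwise convex program is at least as good as the global optimum at level $(1-o(1))\epsilon$. When it fails, every safe convex approximation gives up at least half of the budget at every level $\epsilon<1/2$, and doing better is NP-hard. For a single Gaussian and a Euclidean ball, we give an explicit approximation whose relative loss is $O(1/\log(1/\epsilon))$ in all dimensions. This order is optimal already for the disc.

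## 1. Introduction

Renewable generation turns the operating limits of a power system into random events. Once the AC power flow equations are linearized and an affine response policy is adopted, each limited quantity has the form $A\xi+b$. Here $\xi$ is the forecast error, and $(A,b)$ depends affinely on the dispatch. The operator asks that

$$\mathbb P(A\xi+b\notin K)\le\epsilon . \tag{1}$$

For generation and voltage limits, $K$ is an interval. For apparent power limits, $K$ is a disc.

The interval case has an exact theory. Lubin, Bienstock, & Vielma (2015) proved that it is convex for Gaussian $\xi$ and $\epsilon\le1/2$. Mohammadi Fathabad, Cheng, Pan, & Yang (2023) extended this to Gaussian mixtures (GMs) with proportional covariances, for $\epsilon$ at most half the smallest weight, and built convergent conic approximations.

Both works handle the disc by inscribing a rectangle in it and dividing the risk between the two coordinates. No later refinement recovers what this step loses. For example, take the unit disc and the flow $\sigma\xi$, with $\xi$ standard normal in $\mathbb R^2$. An equal division of risk requires $1/(2\sigma^2)\ge\Phi^{-1}(1-\epsilon/4)^2$, where $\Phi$ is the standard normal distribution function. At that threshold the true risk $e^{-1/(2\sigma^2)}$ is only $\epsilon^{2-o(1)}$. We ask whether some convex model of (1) can use nearly the whole budget $\epsilon$, and for which sets $K$.

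Three lines of research bear on this question. First, results on eventual convexity show that certain chance constraints become exactly convex at small risk, under generalized concavity assumptions (van Ackooij & Malick, 2019; Laguel, van Ackooij, Malick, & Ramalho, 2021). Section 4.2 shows that the disc constraint is not of this kind.

Second, conditional value-at-risk (CVaR) and Bernstein bounds give safe convex approximations in great generality (Rockafellar & Uryasev, 2000; Nemirovski & Shapiro, 2007). In their standard forms, they leave at least a fixed fraction of the budget unused even for a Gaussian half-space. Methods designed for mixtures include those of Pang, Zhu, & Hu (2023) and Dey, Mehrotra, & Subramanyam (2025).

Third, rare-event analysis provides probability estimates and scaling laws for optimal values (Tong, Subramanyam, & Rao, 2020; Blanchet, Jorritsma, & Zwart, 2024; Deo & Murthy, 2025). Our question requires the violation probability to within a factor $1+o(1)$, uniformly over all decisions. We are not aware of an earlier convex approximation with this property for the disc, even under a single Gaussian.

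The contributions are as follows.

- For every convex body with an *engulfing* property and every nondegenerate finite GM, we show that a convex set lies between the feasible sets at levels $(1-o(1))\epsilon$ and $\epsilon$. Stationary points of otherwise convex programs are globally optimal up to the same change of level (Theorem 1). The covariances need not be proportional.
- For every other convex body and every $\epsilon<1/2$, we show that no factor above $1/2$ is attainable by a convex set, and that attaining one algorithmically is NP-hard (Theorem 2).
- For a single Gaussian and a Euclidean ball, we show that CVaR at a calibrated level close to $e\epsilon$ is safe and attains the factor $1-O(1/\log(1/\epsilon))$, with an absolute constant (Theorem 3). When $\xi$ and the ball have dimension at least two, this order cannot be improved (Theorem 4).

Section 2 sets up the model and the geometry. Section 3 proves the dichotomy, Section 4 treats the apparent power constraint, and Section 5 concludes.

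## 2. Mathematical model

We write $|\cdot|$ for the Euclidean norm, $\varphi$ for the standard normal density, and $L=\log(1/\epsilon)$. The relation $f\asymp g$ means that each side is at most a constant times the other.

### 2.1. Chance constraints on a convex body

Let $K\subset\mathbb R^m$ be compact and convex, with $0$ in its interior, and let $\|\cdot\|_K$ be its gauge. We identify $X=(A,b)$ with the affine map $X(\xi)=A\xi+b$ on $\mathbb R^n$, and put

$$v(X)=\mathbb P(X(\xi)\notin K),\qquad \mathcal F_\epsilon=\{X:v(X)\le\epsilon\}.$$

**Assumption 1.** The vector $\xi$ has law $\sum_k w_k\mathcal N(\mu_k,\Sigma_k)$ and density $\rho$. For some $\kappa\ge1$ and all $k$,
$$w_k\ge1/\kappa,\qquad |\mu_k|\le\kappa,\qquad I\preceq\Sigma_k\preceq\kappa^2I .$$

Every finite GM with positive definite covariances satisfies this assumption after rescaling $\xi$. The parameter $\kappa$ records what our constants depend on.

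The optimization problem is

$$\mathrm{OPT}(\epsilon)=\inf\{f(\boldsymbol x):\ \boldsymbol x\in\mathcal X,\ \ v(X_j(\boldsymbol x))\le\epsilon,\ j=1,\dots,N\}, \tag{2}$$

where $f$ and $\mathcal X$ are convex and each $X_j$ is affine. As in Lubin et al. (2015), we measure an approximation by the change of level that it costs.

**Definition 1.** A *$\theta$-tight approximation at level $\epsilon$* is a convex set $\mathcal D$ with $\mathcal F_{\theta\epsilon}\subseteq\mathcal D\subseteq\mathcal F_\epsilon$.

### 2.2. The engulfing property

Let $K^\circ$ be the polar body. The *slack* of a point $x$ in the inequality indexed by $p\in K^\circ$ is
$$S(p,x)=1-\langle p,x\rangle .$$
Thus $x\in K$ if and only if all its slacks are nonnegative.

**Definition 2.** The body $K$ is *engulfing* if there is $\Gamma\ge1$ such that

$$S(q,y)\le\Gamma\,[S(q,x)+S(p,x)+S(p,y)]\qquad\forall\,x,y\in K,\ \ p,q\in K^\circ. \tag{3}$$

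The name is borrowed from the engulfing property of sections in Monge–Ampère theory (see Aimar, Forzani, & Toledano, 1998). A closely related notion is the quasisymmetric convexity of Benoist (2003). We use no results from those works. The first lemma shows that (3) improves itself.

**Lemma 1.** *If $K$ is engulfing, there are $C,a\ge1$ such that, for all $\tau\in(0,1]$, $x,y\in K$ and $p,q\in K^\circ$,*

$$S(q,y)\le(1+\tau)S(q,x)+C\tau^{-a}[S(p,x)+S(p,y)], \tag{4a}$$
$$S(q,y)\le(1+\tau)S(p,y)+C\tau^{-a}[S(p,x)+S(q,x)]. \tag{4b}$$

*In particular, $K$ is strictly convex and has a $C^1$ boundary.*

**Proof.** Put $t=S(p,x)+S(p,y)$, $R=1+1/\Gamma$, and $x_j=y+R^j(x-y)$. We show by induction that $S(q,x_j)\ge-5^jt$ for all $q\in K^\circ$. This is clear for $j=0$.

Suppose it holds for $j$, and let $\delta=5^jt$. Then $x'=x_j/(1+\delta)$ lies in $K$, and $S(q,x')\le S(q,x_j)+\delta$ for every $q$. Also $S(p,x_j)\le R^jt\le\delta$. Applying (3) with $x'$ in place of $x$ gives $S(q,y)\le\Gamma[S(q,x_j)+4\delta]$. Hence
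$$S(q,x_{j+1})=R\,S(q,x_j)-S(q,y)/\Gamma\ge(R-1)S(q,x_j)-4\delta\ge-5\delta .$$
This completes the induction. The inequality just proved reads
$$(R^j-1)S(q,y)\le R^jS(q,x)+5^jt .$$
Take the least $j$ with $R^j\ge1+1/\tau$. Then $R^j\le4/\tau$, and (4a) follows with $a=\log5/\log R$.

Condition (3) is unchanged when $K$ and $K^\circ$ are exchanged, which gives (4b).

Finally, if $S(p,x)=S(p,y)=0$, letting $\tau\to0$ in (4a) gives $x=y$. In the same way, $S(p,x)=S(q,x)=0$ forces $p=q$. □

The *depth* of $b\in K$ is $\Delta(b)=\min_{p\in K^\circ}S(p,b)$.

**Lemma 2.** *Let $K$ be engulfing. If $b\pm h\in K$, $p\in K^\circ$, and $\langle p,h\rangle\ge\tau S(p,b)$ with $\tau\in(0,1]$, then $S(p,b)\le C'\tau^{-a-1}\Delta(b)$, where $C'$ depends only on $K$.*

**Proof.** Let $p_0$ attain $\Delta(b)$. Since $b+h\in K$, we have $S(p_0,b-h)\le2\Delta(b)$. By (4a),
$$(1+\tau)S(p,b)\le S(p,b-h)\le(1+\tau/2)S(p,b)+3C(\tau/2)^{-a}\Delta(b).\qquad\square$$

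A body that is not engulfing shows a corner after suitable affine magnifications.

**Lemma 3.** *If $K$ is not engulfing, there are $M>0$ and affine maps $Y_j:\mathbb R^2\to\mathbb R^m$ with the following properties.*

*(i) $Y_j(\alpha,\beta)\in K$ whenever $\alpha,\beta\ge0$ and $\alpha+M\beta\le1$.*

*(ii) Each compact subset of $\{\beta<0\}\cup\{\alpha+\beta<0\}$ is mapped outside $K$ for all large $j$.*

**Proof.** Choose $x_j,y_j,p_j,q_j$ violating (3) with $\Gamma=j$, and put $s_j=S(q_j,y_j)$. Then $0<s_j\le M:=\max_{K^\circ\times K}S$, and the other three slacks are $o(s_j)$. Define
$$Y_j(\alpha,\beta)=(1-\alpha-\beta s_j)x_j+\alpha y_j .$$
Under the conditions of (i), this is a convex combination of $x_j$, $y_j$ and $0$. Uniformly on compact sets, $S(p_j,Y_j)/s_j\to\beta$ and $S(q_j,Y_j)/s_j\to\alpha+\beta$. This gives (ii). □

**Proposition 1.** *The following bodies are engulfing:*

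*(a) bodies with $C^2$ boundary and positive principal curvatures;*

*(b) $\ell_r$ balls with $1<r<\infty$;*

*(c) bounded sets $\{P\le0\}$, where $P$ is a convex polynomial with $P(0)<0$. These include intervals and ellipsoids.*

**Proof.** By the triangle inequality, (3) holds whenever

$$S(p,x)\asymp e_1(p)+e_2(x)+|\Pi_1(p)-\Pi_2(x)|^2 \tag{5}$$

for some nonnegative functions $e_1,e_2$ and maps $\Pi_1,\Pi_2$ into a Euclidean space.

(a) There are radii $R_1,R_2>0$ such that each $y\in\partial K$ has a tangent ball of radius $R_1$ inside $K$ and a tangent ball of radius $R_2$ containing $K$. If $u$ is the outer unit normal at $y$, then for $x\in K$,
$$\max\Big\{\operatorname{dist}(x,\partial K),\frac{|x-y|^2}{2R_2}\Big\}\le\langle u,y-x\rangle\le\operatorname{dist}(x,\partial K)+\frac{|x-y|^2}{2R_1}.$$
This gives (5) for $p\in\partial K^\circ$. It extends to $K^\circ$ because $S(tp,x)\asymp(1-t)+S(p,x)$ for $t\in[0,1]$.

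(b) Let $r'$ be the conjugate exponent. Then
$$S(p,x)=\frac{1-\|p\|_{r'}^{r'}}{r'}+\frac{1-\|x\|_r^r}{r}+\sum_i\Big(\frac{|p_i|^{r'}}{r'}+\frac{|x_i|^r}{r}-p_ix_i\Big).$$
In the variables $\operatorname{sgn}(p_i)|p_i|^{r'/2}$ and $\operatorname{sgn}(x_i)|x_i|^{r/2}$, each summand is homogeneous of degree two. On the unit circle it vanishes only where the two variables agree, and there to exactly second order. It is therefore comparable to their squared difference, which gives (5).

(c) Suppose not, and take $Y_j$ from Lemma 3. The convex polynomials $P\circ Y_j$ have bounded degree and are nonzero for large $j$. After normalizing their coefficients, a subsequence converges to a convex polynomial $P_*\ne0$. It is nonpositive on the triangle in (i) and nonnegative on the open set in (ii).

Hence $P_*(0)=0$, and $P_*$ is negative somewhere in the triangle. By convexity, $\nabla P_*(0)\ne0$. An open half-plane of descent directions must then lie in the wedge $\{\beta\ge0,\ \alpha+\beta\ge0\}$, which is impossible. □

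By Lemma 1, a body with a corner or a boundary segment is not engulfing. This includes all polytopes of dimension at least two.

## 3. Approximation techniques for general bodies

### 3.1. Tight approximation

The main step is to show that a tangent half-space of $\mathcal F_\epsilon$ contains the whole feasible set at a slightly smaller level.

**Proposition 2.** *Let $K$ be engulfing and let Assumption 1 hold. There are $c,\epsilon_0>0$, depending only on $K$ and $\kappa$, with the following property. If $v(\bar X)=\epsilon\in(0,\epsilon_0]$, then $v$ is differentiable at $\bar X$, and*

$$\langle\nabla v(\bar X),X-\bar X\rangle<0\quad\text{whenever}\quad v(X)\le(1-L^{-c})\,\epsilon . \tag{6}$$

The proof uses the spherical-radial decomposition, as in van Ackooij & Henrion (2014) and van Ackooij & Malick (2019). Along each ray, the tail probability is convex in the reciprocal of the exit radius. This would prove (6) if a certain weight $\omega$ were the same on all rays. The new point is that engulfing makes $\omega$ nearly constant on the rays that matter.

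**Proof.** Write $\bar X=(\bar A,\bar b)$ and $X=(A,b)$. We take $\epsilon$ small in terms of $K$ and $\kappa$, and put
$$z=\sqrt{2L},\qquad z_\pm=z\pm(\kappa+1).$$
Let $Z$ be the convex hull of the ellipsoids $\{\zeta:\zeta^\top\Sigma_k^{-1}\zeta\le1\}$. It is symmetric, it lies between the balls of radii $1$ and $\kappa$, and its support function is $\|h\|_*=\max_k(h^\top\Sigma_kh)^{1/2}$.

*Step 1: a deterministic consequence of feasibility.* Every $X\in\mathcal F_\epsilon$ satisfies

$$z_-\|A^\top p\|_*\le S(p,b)\quad\forall p\in K^\circ,\qquad\text{that is,}\qquad X(z_-Z)\subseteq K. \tag{7}$$

Indeed, suppose the inequality fails for some $p$. If $A^\top p=0$, then $v(X)=1$. Otherwise, the component attaining $\|A^\top p\|_*$ gives $v(X)\ge\Phi(1-z)/\kappa>\epsilon$.

Since $v(\bar X)>0$, (7) shows that $\bar A\ne0$. So $\bar b$ is the midpoint of a nontrivial segment in $K$, and $\bar b\in\operatorname{int}K$ by strict convexity. Likewise, $b\in\operatorname{int}K$ if $A\neq0$.

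*Step 2: the derivative.* For a unit vector $u$, define
$$G_u(s)=\int_{1/s}^\infty t^{n-1}\rho(tu)\,dt\quad(s>0),\qquad G_u(s)=0\quad(s\le0).$$
This function is $C^1$, and its derivative $G_u'(1/r)=r^{n+1}\rho(ru)$ is bounded. For $b\in\operatorname{int}K$ we have $v(A,b)=\int G_u(\|Au\|_{K-b})\,du$, where $du$ is surface measure. The map $(h,b)\mapsto\|h\|_{K-b}$ is locally Lipschitz, and it is $C^1$ where $h\ne0$. Since $\bar Au\ne0$ for almost every $u$, dominated convergence shows that $v$ is differentiable at $\bar X$.

The left side of (6) is a directional derivative, so it depends only on the law of $(A\xi,\bar A\xi)$. We may therefore project $\xi$ orthogonally onto the span of the rows of $A$ and $\bar A$. This preserves Assumption 1. From now on $n\le2m$, the objects $Z$ and $G_u$ refer to the projected law, and all constants depend only on $K$ and $\kappa$.

For $u$ with $\bar Au\neq0$, let $r>0$ be the radius at which $\bar x=\bar X(ru)$ lies on $\partial K$. By (7), $r\ge z_-$. Let $p\in K^\circ$ be the unique point with $S(p,\bar x)=0$, and put
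$$\bar d=S(p,\bar b),\qquad d=S(p,b),\qquad d\nu=r^n\rho(ru)\,du .$$
The gradient of $\|\cdot\|_K$ at $\bar x$ is $p$, and $\langle p,\bar Au\rangle=\bar d/r$. By implicit differentiation, the derivative of $r$ in the direction $X-\bar X$ is $rS(p,X(ru))/\bar d$. Thus

$$\langle\nabla v(\bar X),X-\bar X\rangle=-\int\frac{S(p,X(ru))}{\bar d}\,d\nu . \tag{8}$$

If $A=0$, the integrand is nonnegative and vanishes only when $\bar x=b$. That cannot happen for both $u$ and $-u$, so (6) holds. Assume now that $A\ne0$, so that $d>0$, and define
$$g=\frac{S(p,X(ru))}{d},\qquad \omega=\frac{d/\Delta(b)}{\bar d/\Delta(\bar b)} .$$
By (8), it suffices to prove that $\int\omega g\,d\nu>0$. Note that (7) gives $|1-g|\le r/z_-$.

*Step 3: comparing the two risks.* For $t\ge z_-$, Assumption 1 gives
$$\frac{d}{dt}\log\big(t^{n+1}\rho(tu)\big)\le\frac{n+1}{t}-\frac{t}{\kappa^2}+\kappa\le-\frac{t}{2\kappa^2}.$$
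Hence $G_u$ is convex on $(-\infty,1/z_-]$, and $G_u(1/r)\le C_1z^{-2}r^n\rho(ru)$ for a constant $C_1$.

Since $S(p,X(tu))=d\,(1-t(1-g)/r)$, we have $v(X)\ge\int G_u((1-g)/r)\,du$. Convexity gives
$$G_u\big((1-g)/r\big)\ge\max\{0,\ G_u(1/r)-g\,r^n\rho(ru)\}.$$
Put $\hat g=\min\{g,C_1z^{-2}\}$ and $g_-=\max\{-g,0\}$. Integrating, and using $\int G_u(1/r)\,du=\epsilon$, we obtain

$$\int\hat g\,d\nu\ge\epsilon-v(X)\ge L^{-c}\epsilon,\qquad\int g_-\,d\nu\le v(X)\le\epsilon . \tag{9}$$

*Step 4: rough bounds on the weight.* Call $u$ *near* if $ru\in z_+Z$, and *far* otherwise. For a far direction,
$$\rho(ru)\le\exp\big(-\tfrac12\max\{z+1,\ r/\kappa-\kappa\}^2\big).$$
Because $e^{-(z+1)^2/2}\le\epsilon e^{-z}$, it follows that

$$\int_{\rm far}r^{a+2}\,d\nu\le\epsilon/z . \tag{10}$$

Lemma 2 with $h=z_-\bar Au$ gives $1\le\bar d/\Delta(\bar b)\le C(r/z)^{a+1}$. If $g\le1/2$, the same lemma with $h=z_-Au$ gives $d/\Delta(b)\le C(r/z)^{a+1}$. We always have $d\ge\Delta(b)$, and near directions have $r=O(z)$. Therefore

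$$\omega\ge1/C\ \text{ on near directions},\qquad \omega\le Cr^{a+1}\ \text{ wherever } g\le1/2. \tag{11}$$

Let $T$ be the set of near directions with $g\le1/z$. On $T$ we have $d\asymp\Delta(b)$, $\bar d\asymp\Delta(\bar b)$, and $\omega\asymp1$.

*Step 5: the weight is nearly constant on $T$.* Let $\tau=z^{-1/(4a+4)}$, so that $\tau^{-a}z^{-1/4}=\tau$. We claim that

$$\omega(u)/\omega(u')=1+O(\tau)\qquad\forall\,u,u'\in T. \tag{12}$$

Put $\lambda=z_-/z_+=1-O(1/z)$. For $u\in T$, define
$$\zeta=\frac{ru}{z_+}\in Z,\qquad x=X(z_-\zeta)\in K,\qquad h=\frac{z_-A^\top p}{d},\qquad\bar h=\frac{z_-\bar A^\top p}{\bar d}.$$
By (7), $\|h\|_*\le1$ and $\|\bar h\|_*\le1$. Moreover, $\langle h,\zeta\rangle=\lambda(1-g)$ and $\langle\bar h,\zeta\rangle=\lambda$ are both at least $1-O(1/z)$. So $\|(h+\bar h)/2\|_*\ge1-O(1/z)$. The parallelogram law for the $\Sigma_k$ attaining this norm gives
$$|h-\bar h|=O(z^{-1/2}).$$

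Use primes for the objects belonging to $u'$, and put
$$\beta=S(p,\bar x')/\bar d,\qquad\beta'=S(p',\bar x)/\bar d'.$$
We have $\beta=1-\langle\bar h,\zeta'\rangle/\lambda$ and $S(p,x')=d\,(1-\langle h,\zeta'\rangle)$. Since $d'\asymp d$, the four slacks of $\bar x'$ and $x'$ satisfy

$$\begin{aligned}S(p,\bar x')&=\beta\bar d,& S(p',\bar x')&=0,\\ S(p,x')&=\big(\beta+O(z^{-1/2})\big)d,& S(p',x')&=O(d/z).\end{aligned} \tag{13}$$

Suppose first that $\beta\le z^{-1/4}$. Apply (4b) to $p$ and $p'$, in both orders. With $(x,y)$ in (4b) taken as $(\bar x',\bar b)$, we get $\bar d'/\bar d=1+O(\tau)$. With $(x',b)$, we get $d'/d=1+O(\tau)$. This proves (12). The case $\beta'\le z^{-1/4}$ is symmetric.

Suppose next that $\beta,\beta'>z^{-1/4}$. Apply (4a) to the points $\bar x'$ and $x'$, in both orders, with $(q,p)$ in (4a) taken as $(p,p')$. Since $\tau^{-a}/z\le z^{-1/2}$, (13) yields
$$\beta\bar d=(1+O(\tau))\big(\beta+O(z^{-1/2})\big)d .$$
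Dividing by $\beta$ gives $d/\bar d=1+O(\tau)$. By symmetry $d'/\bar d'=1+O(\tau)$, and (12) follows.

*Step 6: conclusion.* Let $\omega_0=\inf_T\omega$, or $\omega_0=1$ if $T$ is empty. Then $\omega_0\asymp1$. We bound $\omega g$ on three sets.

- On $T$, (12) gives $\omega g\ge\omega_0\hat g-C\tau g_-$.
- On the other near directions, $g>1/z$, so (11) gives $\omega g\ge1/(Cz)\ge\omega_0C_1z^{-2}\ge\omega_0\hat g$.
- On far directions, (11) and $g_-\le r$ give $\omega g\ge\omega_0\hat g-Cr^{a+2}$.

By (9) and (10),
$$\int\omega g\,d\nu\ge\epsilon\,\big(\omega_0L^{-c}-C\tau-C/z\big).$$
With $c=1/(9a+9)$, the right side is positive for all small $\epsilon$. □

Call a feasible point $\bar{\boldsymbol x}$ of (2) *stationary* if there are multipliers $\lambda_j\ge0$ for the active constraints such that $\bar{\boldsymbol x}$ minimizes
$$f(\boldsymbol x)+\sum_{j\text{ active}}\lambda_j\big\langle\nabla v(X_j(\bar{\boldsymbol x})),X_j(\boldsymbol x)\big\rangle$$
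over $\mathcal X$. These are the Karush–Kuhn–Tucker conditions.

**Theorem 1.** *Let $K$ be engulfing and let Assumption 1 hold. There are $c,\epsilon_0>0$, depending only on $K$ and $\kappa$, such that the following hold for $0<\epsilon\le\epsilon_0$ and $\theta=1-(\log(1/\epsilon))^{-c}$.*

*(a) The set $\operatorname{conv}\mathcal F_{\theta\epsilon}$ is a $\theta$-tight approximation at level $\epsilon$.*

*(b) Every stationary point of (2) satisfies $\mathrm{OPT}(\epsilon)\le f(\bar{\boldsymbol x})\le\mathrm{OPT}(\theta\epsilon)$.*

**Proof.** (a) Suppose that a convex combination $\bar X=\sum_i\alpha_iX_i$ of points of $\mathcal F_{\theta\epsilon}$ has $v(\bar X)>\epsilon$. By (7), $\bar b\in K$, so $\bar A\ne0$. By strict convexity, $\|\bar X(\cdot)\|_K$ takes each value at most twice on any line with direction outside $\ker\bar A$. Hence $\|\bar X(\xi)\|_K$ has no atoms, and $v(t\bar X)=\epsilon$ for some $t\in(0,1)$.

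Since $0\in K$, we have $v(tX_i)\le\theta\epsilon$. Proposition 2 gives $\langle\nabla v(t\bar X),tX_i-t\bar X\rangle<0$ for every $i$. But the $\alpha$-weighted sum of these numbers is zero, a contradiction.

(b) Let $\boldsymbol x$ be feasible at level $\theta\epsilon$. Stationarity and (6) give
$$f(\boldsymbol x)-f(\bar{\boldsymbol x})\ge-\sum_{j\text{ active}}\lambda_j\big\langle\nabla v(X_j(\bar{\boldsymbol x})),X_j(\boldsymbol x)-X_j(\bar{\boldsymbol x})\big\rangle\ge0.\qquad\square$$

**Remark 1.** For given $\kappa$, the constants do not depend on the dimension of $\xi$ or the number of constraints. Finitely many different engulfing bodies may occur in (2), by taking the worst constants. In particular, the theorem covers the interval and disc constraints (6a)–(6d) of Mohammadi Fathabad et al. (2023), under their linearization and mixture model.

**Remark 2.** The convex hull need not be constructed. Suppose that $v(\bar X)>\epsilon$ and $\bar A\neq0$, and choose $t\in(0,1)$ with $v(t\bar X)=\epsilon$. The cut $\langle\nabla v(t\bar X),X-t\bar X\rangle\le0$ is valid for $\mathcal F_{\theta\epsilon}$. It holds strictly at $X=0$, so it excludes $\bar X$. If $\bar A=0$, then $\bar b\notin K$, and by (7) any inequality separating $\bar b$ from $K$ is a valid cut.

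### 3.2. Limits of approximation

We now prove the converse. Call $(X_0,X_1)$ a *$\theta$-obstruction at level $\epsilon$* if
$$v(X_0),\,v(X_1)<\theta\epsilon\qquad\text{and}\qquad v\big((1-t)X_0+tX_1\big)>\epsilon\quad\forall\,t\in[\tfrac14,\tfrac34].$$

Fix $K$, the law of $\xi$, $\theta$ and $\epsilon$. The *$(\theta,\epsilon)$-gap problem* takes an instance of (2) with a rational polytope $\mathcal X$ and rational maps $X_j$. It asks us to distinguish feasibility at level $\theta\epsilon$ from infeasibility at level $\epsilon$. The passage from a nonconvex segment to hardness follows an idea of Bodirsky, Jonsson, & von Oertzen (2012).

**Lemma 4.** *If a $\theta$-obstruction exists at level $\epsilon$, then there is no $\theta$-tight approximation at that level, and the $(\theta,\epsilon)$-gap problem is NP-hard.*

**Proof.** The first claim follows by taking $t=1/2$.

For the second, we first make the obstruction rational. By Fatou's lemma, $v$ is lower semicontinuous, so the condition on $[1/4,3/4]$ survives small perturbations. Multiply both maps by a number slightly below $1$. Then $\mathbb P(X_i(\xi)\notin\operatorname{int}K)<\theta\epsilon$. This probability is upper semicontinuous in $X_i$, so all sufficiently close rational maps also form an obstruction.

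Given a 3-SAT formula, introduce $t_j\in[0,1]$ for each Boolean variable, and impose the chance constraint on $(1-t_j)X_0+t_jX_1$. For each clause, require the values $t_j$ or $1-t_j$ of its literals to sum to at least $1$.

A satisfying assignment is feasible at level $\theta\epsilon$. Conversely, at level $\epsilon$ no $t_j$ lies in $[1/4,3/4]$. Each clause then has a literal of value above $3/4$, and rounding satisfies the formula. □

**Theorem 2.** *Let $K$ be a convex body that is not engulfing, and let Assumption 1 hold. For every $\epsilon\in(0,1/2)$ and $\theta\in(1/2,1]$, there is no $\theta$-tight approximation at level $\epsilon$, and the $(\theta,\epsilon)$-gap problem is NP-hard.*

**Proof.** Choose $\epsilon_1\in(\epsilon/2,\theta\epsilon)$. Using the two tails of the first coordinate of $\xi$, choose affine functions $W_0,W_1$ of $\xi$ such that the events $\{W_0<0\}$ and $\{W_1<0\}$ are disjoint and each has probability $\epsilon_1$. With $Y_j$ from Lemma 3, set
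$$X_0=Y_j(\delta W_0,0),\qquad X_1=Y_j(0,\delta^2W_1).$$
Fix $\delta>0$ so small that two conditions hold. First, $v(X_0),v(X_1)<\theta\epsilon$ for all $j$, which Lemma 3(i) allows. Second, the event
$$E=\{W_1<0\}\cup\{W_0+3\delta|W_1|<0\}$$
has probability above $\epsilon$. This is possible because its probability tends to $2\epsilon_1$ as $\delta\to0$.

For each outcome in $E$, the points $((1-t)\delta W_0,\,t\delta^2W_1)$ with $t\in[1/4,3/4]$ form a compact set as in Lemma 3(ii). For large $j$, they are all mapped outside $K$. By Fatou's lemma, $(X_0,X_1)$ is a $\theta$-obstruction for large $j$, and Lemma 4 applies. □

Theorems 1 and 2 leave no intermediate case. The best attainable factor either tends to $1$ as $\epsilon\to0$ or is at most $1/2$ at every level below $1/2$, and (3) decides which.

## 4. The apparent power constraint

In this section, $K$ is the Euclidean unit ball in $\mathbb R^m$ and $\xi$ is standard normal in $\mathbb R^n$. Affine changes of variables extend the results to all ellipsoids and nondegenerate Gaussians. All constants are now absolute.

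### 4.1. An explicit approximation

Put $Q=|A\xi+b|^2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The quantity
$$\mathrm{CVaR}_\alpha(Q)=\min_t\{t+\alpha^{-1}\mathbb E(Q-t)_+\}$$
is the mean of the upper $\alpha$-tail of $Q$, and it is convex in $(A,b)$ (Rockafellar & Uryasev, 2000). For $\epsilon\in(0,1/2)$, define $\alpha\in(0,1)$ and a convex set $\mathcal D_\epsilon$ by

$$\varphi(z_\alpha)/\alpha=z_\epsilon,\qquad\mathcal D_\epsilon=\{(A,b):\mathrm{CVaR}_\alpha(Q)\le1\}. \tag{14}$$

This $\alpha$ is the level at which the CVaR of a normal variable equals its $(1-\epsilon)$-quantile. That calibration, and the limiting ratio $e$, are studied by Li & Wang (2023). The expansion $\varphi(t)/\Phi(-t)=t+1/t+O(t^{-3})$ gives $z_\epsilon-z_\alpha=1/z_\alpha+O(z_\alpha^{-3})$. Integrating the same expansion over $[z_\alpha,z_\epsilon]$ gives

$$\alpha=e\,\epsilon\,(1+O(1/L)). \tag{15}$$

We use the inequality of Ehrhard (1983). For closed convex sets $E,E'$ of positive standard Gaussian measure $\gamma_n$ and $t\in[0,1]$,
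$$\Phi^{-1}\big(\gamma_n((1-t)E+tE')\big)\ge(1-t)\Phi^{-1}(\gamma_n(E))+t\,\Phi^{-1}(\gamma_n(E')).$$
It implies that $\Phi^{-1}(\mathbb P(Q\le t))$ is concave in $t$. Consequently, so is $\log\mathbb P(Q\le t)$.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for all $m$, $n$ and $\epsilon\in(0,1/2)$,*
$$\mathcal F_{(1-C_0/L)\epsilon}\subseteq\mathcal D_\epsilon\subseteq\mathcal F_\epsilon .$$

The proof needs the following estimate, which we obtain by exponential tilting as in the saddlepoint method of Daniels (1954).

**Lemma 5.** *There are absolute constants $C,\alpha_0>0$ with the following property. Let $A\ne0$, $H(t)=\mathbb P(Q>t)$, $\alpha\le\alpha_0$ and $\gamma=C/\log(1/\alpha)$. Then $H^{-\gamma}$ is convex on $\{t:H(t)\le\alpha\}$.*

**Proof.** By the singular value decomposition, $Q$ is distributed as a constant plus $\sum_i\lambda_i(\xi_i+\beta_i)^2$ with all $\lambda_i>0$.

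First, let $Y$ be any variable of this form with mean $0$ and variance $1$, and let $\psi$ be its density. Direct integration gives
$$\Lambda_Y(s):=\log\mathbb Ee^{sY}=\frac12\int\frac{s^2}{1-xs}\,\nu(dx).$$
Here $\nu$ is the sum over $i$ of the measure $x\,dx$ on $[0,2\lambda_i]$ and an atom of mass $4\lambda_i^2\beta_i^2$ at $2\lambda_i$. Since $\sum_i(2\lambda_i^2+4\lambda_i^2\beta_i^2)=1$, it is a probability measure on $[0,\sqrt2]$. The formula continues $\Lambda_Y$ analytically to nonreal $s$.

On the ray $\arg s=\pi/3$, the argument of $s^2/(1-xs)$ lies in $[2\pi/3,4\pi/3]$. On this ray and its conjugate, therefore,

$$\operatorname{Re}\Lambda_Y(s)\le-\frac{|s|^2}{4(1+\sqrt2|s|)} . \tag{16}$$

Let $y_0=\sum_i\lambda_i(1+\beta_i^2)$, which is at least $1/\sqrt2$. In the sectors $\pi/3\le|\arg s|\le\pi/2$, the function
$$e^{\Lambda_Y(s)+y_0s}=\prod_i(1-2\lambda_is)^{-1/2}\exp\frac{\lambda_i\beta_i^2s}{1-2\lambda_is}$$
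decays at least like $|s|^{-1/2}$. We may thus rotate the contour in Lévy's inversion formula from the imaginary axis to the two rays. This gives
$$\psi(y)=\frac1{2\pi i}\int_{\arg s=\pm\pi/3}e^{\Lambda_Y(s)-sy}\,ds\qquad(y>-1/4).$$
By (16), $\psi$ is smooth there, and $|\psi'(0)|+|\psi''(0)|\le C$.

We also need a lower bound on $\psi(0)$. The formula for $\Lambda_Y$ gives $\mathbb EY^4\le27$. Hölder's inequality gives $\mathbb E|Y|\ge27^{-1/2}$. By the Cauchy–Schwarz inequality, $\mathbb P(Y>0)$ and $\mathbb P(Y<0)$ are then both at least $1/108$. Chebyshev's inequality now yields

$$\mathbb P(0<Y\le15)\ge1/216 . \tag{17}$$

The distribution function $F$ of $Y$ is log-concave, so
$$\psi(0)\ge F(0)\,\frac{\log F(15)-\log F(0)}{15}\ge1/C .$$
Hence $(\log\psi)'(0)$ and $(\log\psi)''(0)$ are bounded by absolute constants.

Next, let $f_Q$ be the density of $Q$ and $\Lambda$ its cumulant generating function. Fix $t$ with $H(t)\le\alpha<1/108$. Then $t>\mathbb EQ$, so $\Lambda'(s)=t$ for some $s>0$. Put
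$$\sigma^2=\Lambda''(s),\qquad R=s\sigma,\qquad I=st-\Lambda(s).$$
Since $\Lambda''$ is increasing, $I=\int_0^sx\Lambda''(x)\,dx\le R^2/2$.

Under the law tilted by $e^{sQ}$, the variable $Y=(Q-t)/\sigma$ has the form considered above, and

$$f_Q(t+\sigma y)=\sigma^{-1}e^{-I-Ry}\psi(y). \tag{18}$$

By (17), $H(t)\ge e^{-R^2/2-15R}/216$. For small $\alpha_0$, this forces $R^2\ge\log(1/\alpha)$.

Let $k=-(\log f_Q)'$. Differentiating (18) at $y=0$ gives $k(t)=s+O(1/\sigma)\ge s/2$ and $k'(t)=O(\sigma^{-2})$. Thus, throughout $\{H\le\alpha\}$,
$$k>0,\qquad|(1/k)'|\le\delta:=C/\log(1/\alpha).$$
Integration by parts gives
$$H(t)=\int_t^\infty\frac{-f_Q'}{k}\le\frac{f_Q(t)}{k(t)}+\delta H(t).$$
For $\delta\le1/2$, this implies $-f_Q'H\le(1+2\delta)f_Q^2$, which says that $H^{-2\delta}$ is convex. □

**Proof of Theorem 3.** If $A=0$, then $Q$ is constant and the claim is immediate. Let $A\ne0$, and write $t_*=\mathrm{CVaR}_\alpha(Q)$.

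By Ehrhard's inequality, $Q$ has the law of $T(\xi_1)$ for a convex increasing function $T$. Jensen's inequality and (14) give
$$t_*=\mathbb E[T(\xi_1)\mid\xi_1>z_\alpha]\ge T(z_\epsilon).$$
So $t_*\le1$ implies $H(1)\le\epsilon$. This is the second inclusion.

For the first inclusion we may assume that $\epsilon$ is small, since a large $C_0$ makes the left-hand set empty otherwise. Conditionally on $H(Q)\le\alpha$, the variable $H(Q)$ is uniform on $(0,\alpha)$. Lemma 5 and Jensen's inequality give $H(t_*)^{-\gamma}\le\alpha^{-\gamma}/(1-\gamma)$. By (15),
$$H(t_*)\ge\alpha(1-\gamma)^{1/\gamma}\ge\frac\alpha e(1-\gamma)>(1-C_0/L)\,\epsilon$$
for a suitable $C_0$. Hence $H(1)\le(1-C_0/L)\epsilon$ implies $t_*<1$. □

### 4.2. Optimality of the rate

The loss of order $1/L$ in Theorem 3 comes from the chance constraint itself, and no other approximation avoids it.

**Theorem 4.** *Let $m,n\ge2$ and $\theta=1-1/(200L)$. For every sufficiently small $\epsilon$, there is no $\theta$-tight approximation at level $\epsilon$, and the $(\theta,\epsilon)$-gap problem is NP-hard.*

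**Proof.** By padding with zeros, we may take $m=n=2$. For large $z$, put $U=\xi_1$ and $W=z-\xi_2$. For $s\in[-1,1]$, define
$$x_s=U+sW,\qquad y_s=zW+\frac{sU}{2z},\qquad V_s=\mathbb P(y_s<x_s^2/6).$$
We claim that, uniformly in $s$,

$$V_0\sim\sqrt{3/2}\;\frac{\varphi(z)}z,\qquad\frac{V_s}{V_0}=1-\frac{s^2}{64z^2}+o(z^{-2}). \tag{19}$$

The density of $(U,W)$ is $\varphi(z)\varphi(U)e^{zW-W^2/2}$. On the event defining $V_s$, we have $zW\le(U^2+W^2)/3+|U|$. There the density is at most $\varphi(z)e^{|U|-(U^2+W^2)/6}$. We may therefore restrict to $|U|,|W|\le\log z$, at a cost of $O(\varphi(z)z^{-4})$.

In this box, $y_s-x_s^2/6$ is increasing in $W$ and changes sign. Put $w=zW$ and $\eta=s/z$. The event becomes $w<w_*$, where
$$w_*=(U+\eta w_*)^2/6-\eta U/2 .$$
Successive substitution gives $w_*=w_0+\eta w_1+\eta^2w_2+O(z^{-5/2})$, with
$$w_0=\frac{U^2}6,\qquad w_1=\frac{U^3}{18}-\frac U2,\qquad w_2=\frac{5U^4}{216}-\frac{U^2}6 .$$
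Taylor's theorem then gives
$$\int_{w_0}^{w_*}e^{w-w^2/(2z^2)}\,dw=\eta w_1e^{w_0-w_0^2/(2z^2)}+e^{w_0}\Big[\eta^2\Big(w_2+\frac{w_1^2}2\Big)+O(z^{-5/2})\Big].$$

We integrate this against $z^{-1}\varphi(z)\varphi(U)\,dU$ to obtain $V_s-V_0$. The first term is odd in $U$ and contributes zero. The function $\varphi(U)e^{w_0}$ is $\sqrt{3/2}$ times the density of $\mathcal N(0,3/2)$, which also gives the asymptotics of $V_0$. Under that law,
$$\mathbb E\Big[w_2+\frac{w_1^2}2\Big]=\mathbb E\Big[\frac{U^6}{648}-\frac{U^4}{216}-\frac{U^2}{24}\Big]=\frac5{64}-\frac1{32}-\frac1{16}=-\frac1{64}.$$
This proves (19).

Since $V_0$ is continuous in $z$, we can choose $z$ with $V_0=(1+1/(400L))\epsilon$. Then $z^2\sim2L$. Because $1/400>1/512$ and $1/128-1/400>1/200$, (19) gives
$$V_s>\epsilon\quad(|s|\le1/2),\qquad V_{\pm1}<\theta\epsilon .$$

Finally, consider the maps $X^{(s)}=(\delta x_s/\sqrt3,\ 1-\delta^2y_s)$, which depend affinely on $s$. The point $X^{(s)}(\xi)$ lies outside the unit disc exactly when
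$$y_s<x_s^2/6+\delta^2y_s^2/2 .$$
Thus $v(X^{(s)})\ge V_s$, and $v(X^{(s)})\to V_s$ as $\delta\to0$. For small $\delta$, the pair $(X^{(-1)},X^{(1)})$ is a $\theta$-obstruction, and Lemma 4 applies. □

## 5. Conclusion

Under a nondegenerate finite Gaussian mixture, a chance constraint on a convex body has asymptotically tight convex approximations exactly when the body is engulfing. The interval and disc limits of linearized AC optimal power flow have this property. At small risk, stationary points of that model are therefore globally optimal up to a vanishing relative change in the risk level. Under a single Gaussian, the best possible relative loss for the disc is of order $1/\log(1/\epsilon)$, and the convex constraint (14) attains it.

The positive tightness results are asymptotic. We have not estimated $\epsilon_0$ or $C_0$ numerically, although (14) is safe at every level below $1/2$. We also do not claim that the exponent $c$ in Theorem 1 is sharp. Explicit constants at the risk levels used in practice, and the optimal rate for mixtures, remain open.

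## References

Aimar, H., Forzani, L., & Toledano, R. (1998). Balls and quasi-metrics: A space of homogeneous type modeling the real analysis related to the Monge–Ampère equation. *Journal of Fourier Analysis and Applications, 4*, 377–381.

Benoist, Y. (2003). Convexes hyperboliques et fonctions quasisymétriques. *Publications Mathématiques de l'IHÉS, 97*, 181–237.

Blanchet, J., Jorritsma, J., & Zwart, B. (2024). Optimization under rare events: Scaling laws for linear chance-constrained programs. arXiv:2407.11825.

Bodirsky, M., Jonsson, P., & von Oertzen, T. (2012). Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science, 8*(4).

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics, 25*, 631–650.

Deo, A., & Murthy, K. (2025). The scaling behaviors in achieving high reliability via chance-constrained optimization. arXiv:2504.07728.

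Dey, S., Mehrotra, S., & Subramanyam, A. (2025). On solving chance-constrained models with Gaussian mixture distribution. arXiv:2511.16960.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica, 53*, 281–301.

Laguel, Y., van Ackooij, W., Malick, J., & Ramalho, G. (2021). On the convexity of level-sets of probability functions. arXiv:2102.04052.

Li, H., & Wang, R. (2023). PELVE: Probability equivalent level of VaR and ES. *Journal of Econometrics, 234*, 353–370.

Lubin, M., Bienstock, D., & Vielma, J. P. (2015). Two-sided linear chance constraints and extensions. arXiv:1507.01995.

Mohammadi Fathabad, A., Cheng, J., Pan, K., & Yang, B. (2023). Asymptotically tight conic approximations for chance-constrained AC optimal power flow. *European Journal of Operational Research*. doi:10.1016/j.ejor.2022.06.020.

Nemirovski, A., & Shapiro, A. (2007). Convex approximations of chance constrained programs. *SIAM Journal on Optimization, 17*, 969–996.

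Pang, X., Zhu, S., & Hu, Z. (2023). Chance constrained program with quadratic randomness: A unified approach based on Gaussian mixture distribution. arXiv:2303.00555.

Rockafellar, R. T., & Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk, 2*(3), 21–41.

Tong, S., Subramanyam, A., & Rao, V. (2020). Optimization under rare chance constraints. arXiv:2011.06052.

van Ackooij, W., & Henrion, R. (2014). Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions. *SIAM Journal on Optimization, 24*, 1864–1889.

van Ackooij, W., & Malick, J. (2019). Eventual convexity of probability constraints with elliptical distributions. *Mathematical Programming, 175*, 1–27.
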